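# On the Structure of Optimal Solutions to the Asymmetric VPN Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the asymmetric Virtual Private Network (VPN) problem, with single-path routing and linear or concave costs, always has an optimal solution of the following form. Every terminal reserves its own threshold on one tree that contains it, and the tree of each sender meets the tree of each receiver. Any feasible solution can be brought into this form in polynomial time and at no extra cost.

For linear costs this gives an exact algorithm with running time $3^p n^{p+O(1)}$, where $n$ is the number of nodes and $p$ the number of sender–receiver pairs. For concave costs we obtain polynomial time for every fixed $p$.

Under the Exponential Time Hypothesis the exponent cannot be lowered to $o(p/\log p)$, even for linear costs and two senders. This bound extends to *balanced* instances with three senders. These also have no efficient polynomial-time approximation scheme unless **FPT** = **W[1]**.

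## 1 Introduction

In the asymmetric VPN problem, capacity has to be bought in a network before the traffic is known. Each sender announces a threshold on what it will send in total, and each receiver a threshold on what it will receive. One must fix a path for every sender–receiver pair and reserve, as cheaply as possible, enough capacity for every traffic pattern within the thresholds. The model goes back to Fingerhut et al. [1] and Gupta et al. [2].

In the symmetric variant, which does not distinguish senders from receivers, the shape of the optimum is known: it is optimal for every terminal to buy a path to one common hub [3]. In the asymmetric problem this fails, and every optimal solution may contain a cycle. Rothvoß and Sanità [4] showed that a tree solution loses at most a factor of 2. Their proof charges the capacity of each edge to a set of terminals, namely a minimum vertex cover of the pairs that use the edge.

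These covers can also be read terminal by terminal. Each terminal then *owns* a set of edges, and every edge on the path from a sender $s$ to a receiver $r$ is owned by $s$ or by $r$. This paper asks: *what does a single terminal own in an optimal solution?* The covers are computed separately for each edge, so a terminal could own many scattered pieces, and the owner could change many times along a path. We prove that neither is ever necessary.

### 1.1 Related Work

The optimality of tree solutions for the symmetric problem was proved by Goyal et al. [3] and extended to concave costs by Fiorini et al. [5]. An asymmetric instance is *balanced* if the thresholds of the senders and of the receivers have the same sum. For balanced instances with linear costs the best tree solution is easy to compute [6], but it need not be optimal [7], and the problem is **NP**-hard [4]. The general asymmetric problem has a constant factor approximation for concave costs [4,8] and a 2.80-approximation for linear costs [9].

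Exact solutions have been computed by integer programming, see Altın et al. [10]. With one sender the problem is a single-source concave flow problem. It can then be solved in time $3^{p}n^{O(1)}$ [11], like the Steiner tree problem [12]. We are not aware of an earlier exact structure theorem for the asymmetric problem, or of an algorithm that is polynomial for every fixed number of terminals. The complexity picture that we obtain resembles the one for Directed Steiner Network [13,14].

Closest to our work is that of Bosman and Olver [15] on the *capped* hose model of Fréchette et al. [16], in which the traffic of each pair is bounded as well. They too regard dual variables as capacity bought by individual terminals. By embedding an auxiliary graph into the network, they solve special cases in which the communicating pairs form a cycle or a tree.

### 1.2 Our Contribution

In a *rendezvous solution*, every terminal reserves its threshold on one tree containing it, and each sender's tree meets each receiver's tree. Traffic follows the sender's tree to a meeting node and continues in the receiver's tree.

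Our main result (Theorem 1) is that every feasible solution can be turned in polynomial time into a rendezvous solution of at most the same cost, for any non-decreasing concave cost function. In fact, every feasible capacity vector dominates a convex combination of rendezvous solutions (Corollary 1). The hub construction of [4] at most doubles the expected capacity of each edge. With one tree per terminal, nothing is lost.

The proof is short. Each terminal grows a tree greedily, along subpaths of which it owns the largest fraction. Senders stop when this fraction falls below a random number $\theta$, and receivers stop when it falls below $1-\theta$. The complementary thresholds are borrowed from the textbook rounding of fractional vertex covers in bipartite graphs.

For linear costs the problem thus reduces to choosing one meeting node per pair, which takes time $3^pn^{p+O(1)}$. Concave costs take time $g(p)n^{O(p^2)}$ for some function $g$ (Theorem 2). The structure extends to the capped model whenever the communicating pairs form a bipartite graph. If this graph has bounded degree and bounded treewidth, we obtain a polynomial algorithm for linear costs, with arbitrary thresholds and caps (Theorem 3). Odd cycles lie outside the scope of this result.

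Finally, the structure theorem lets us show that enumerating meeting nodes is nearly optimal. With linear costs and two senders the problem is **W[1]**-hard in the number of receivers, and the Exponential Time Hypothesis (ETH) rules out an exponent $o(p/\log p)$ (Theorem 4). This hardness is not inherited from the Steiner tree problem, which is fixed-parameter tractable in the number of terminals. Both bounds carry over to balanced instances with three senders (Theorem 5).

## 2 Description of the Problem

**(Concave/Linear) Virtual Private Network.** An instance of CVPN has a connected undirected graph $G=(V,E)$ on $n$ nodes, costs $c:E\to\mathbb Q_{\ge0}$, and disjoint non-empty sets $S,R\subseteq V$ of senders and receivers. Each *terminal* $v\in S\cup R$ has a positive integer threshold $b_v$. A node that plays both roles is split into two nodes joined by an edge of cost 0. There is also a concave non-decreasing function $f$ with $f(0)=0$, given by an oracle. We write
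$$p=|S|\,|R|,\qquad \mathcal S=\sum_{s\in S}b_s,\qquad \mathcal R=\sum_{r\in R}b_r .$$

A traffic matrix $D\in\mathbb R_{\ge 0}^{S\times R}$ is *valid* if its row and column sums are at most the respective thresholds. A solution $(\mathcal P,x)$ consists of an $s$-$r$ path $P_{sr}$ for each pair and a capacity $x_e$ for each edge. It is *feasible* if $\sum_{(s,r):e\in P_{sr}}D_{sr}\le x_e$ for every edge $e$ and every valid $D$. Its cost is $\sum_e c_ef(x_e)$, and $OPT$ is the minimum cost of a feasible solution.

We speak of VPN if $f(x)=x$, and call an instance balanced if $\mathcal S=\mathcal R$. Thresholds are encoded in binary. Running times omit a factor polynomial in the encoding length of the numbers.

**Ownership.** Let $(\mathcal P,x)$ be feasible. For an edge $e$, let $G_e$ be the bipartite graph of the pairs $(s,r)$ with $e\in P_{sr}$. The largest possible traffic on $e$ is the value of a maximum fractional $b$-matching in $G_e$. By the Kőnig–Egerváry theorem [17], it equals the weight of a minimum $b$-weight vertex cover $C_e$ of $G_e$, which can be found in polynomial time. Put $H_v=\{e: v\in C_e\}$. Then
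$$P_{sr}\subseteq H_s\cup H_r\ \text{ for all } s,r,\qquad\quad \sum_{v:\,e\in H_v}b_v\le x_e\ \text{ for all } e. \tag{1}$$

The set $H_v$ need not be connected to $v$. For example, take two senders and two receivers with unit thresholds, and let $P_{s_ir_j}$ use first an edge $e_j$ and later an edge $e_i'$. Then $e_j$ is owned only by $r_j$ and $e'_i$ only by $s_i$.

**Rendezvous Solutions.** A rendezvous solution is a family of trees $T_v\subseteq G$, one for each terminal, such that $v\in T_v$, and $T_s$ and $T_r$ share a node for all $s\in S$, $r\in R$. A tree may be a single node. The *load* of an edge is
$$x_e=\sum_{v:\,e\in T_v}b_v .$$
Choose $P_{sr}$ inside $T_s\cup T_r$. Every pair that uses $e$ has an end $v$ with $e\in T_v$, so the load is a feasible capacity vector. For linear costs the solution costs $\sum_v b_v\,c(T_v)$.

**Steiner Tree.** For $X\subseteq V$, let $\mathrm{St}(X)$ be the minimum cost of a tree containing $X$. Such a tree can be computed in time $3^{|X|}n^{O(1)}$ [12].

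## 3 Structural Results

Fix a feasible solution $(\mathcal P,x)$ and a terminal $v$. We traverse all paths of $\mathcal P$ that have $v$ as an end starting from $v$. An *ear* of a tree $T\ni v$ is a subpath $Q$ of one of these paths such that $Q$ has at least one edge and its first node is its only node in $T$. Adding an ear to $T$ gives a tree again. The *density* of $Q$ for $v$ is
$$\rho_v(Q)=\frac{c(Q\cap H_v)}{c(Q)},$$
with $\rho_v(Q)=1$ if $c(Q)=0$.

**Algorithm 1** (Rendezvous algorithm)

1. Compute sets $H_v$ satisfying (1).
2. For each terminal $v$, start with $T=\{v\}$ and $\lambda=1$. While $T$ has an ear:
   - choose an ear $Q$ of maximum density;
   - set $\lambda:=\min\{\lambda,\rho_v(Q)\}$;
   - add $Q$ to $T$ and give it the label $\lambda$.

   For $\theta\in[0,1]$, let $T_v(\theta)$ consist of $v$ and the chosen ears with label at least $\theta$.
3. Choose $\theta\in[0,1]$ uniformly at random. Return $T_s(\theta)$ for $s\in S$ and $T_r(1-\theta)$ for $r\in R$.

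Step 2 has fewer than $n$ rounds per terminal, and there are polynomially many ears. The labels never increase, so $T_v(\theta)$ is one of the trees that occur during this step.

**Lemma 1.** *Let $v$ be a terminal.*

*(a) For every $\theta\in[0,1]$, every ear of $T_v(\theta)$ has density less than $\theta$.*

*(b) For uniformly random $\theta$ we have $E[c(T_v(\theta))]\le c(H_v)$.*

*Proof.* (a) The final tree has no ear. If $T_v(\theta)$ is not the final tree, let $Q$ be the next ear chosen. We had $\lambda\ge\theta$ before this choice and $\lambda<\theta$ after it. Hence $\rho_v(Q)<\theta$, and $Q$ has maximum density among the ears of $T_v(\theta)$.

(b) Let $Q_1,Q_2,\dots$ be the chosen ears and $\lambda_1,\lambda_2,\dots$ their labels. The ears are edge-disjoint, and $Q_j$ belongs to $T_v(\theta)$ with probability $\lambda_j\le\rho_v(Q_j)$. Therefore
$$E[c(T_v(\theta))]=\sum_j\lambda_j\,c(Q_j)\le\sum_j c(Q_j\cap H_v)\le c(H_v).\qquad\square$$

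The trees are grown independently of each other, but they always meet.

**Lemma 2.** *For all $s\in S$, $r\in R$ and $\theta\in[0,1]$, the trees $T_s(\theta)$ and $T_r(1-\theta)$ share a node.*

*Proof.* Suppose they are disjoint. Walking along $P_{sr}$ from $s$, let $z'$ be the first node in $T_r(1-\theta)$, and let $z$ be the last node before $z'$ in $T_s(\theta)$. The subpath $Q$ from $z$ to $z'$ is an ear of $T_s(\theta)$, and its reverse is an ear of $T_r(1-\theta)$. Lemma 1(a) gives
$$\rho_s(Q)+\rho_r(Q)<\theta+(1-\theta)=1 .$$
But $Q\subseteq H_s\cup H_r$, so the two densities sum to at least 1. $\square$

Lemma 1(b) cannot be made to hold in every outcome. On a path $s,z,r$, let the first edge have cost 1 and be owned by $r$, and let the second have cost 2 and be owned by $s$. No two meeting trees satisfy both $c(T_s)\le2$ and $c(T_r)\le1$. The algorithm gives the whole path to $s$ with probability $2/3$, and to $r$ otherwise.

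Together with the usual linearization of a concave function, the two lemmas give our main result.

**Theorem 1.** *Given any feasible CVPN solution, one can compute deterministically and in polynomial time a rendezvous solution of at most the same cost. In particular, some optimal solution is a rendezvous solution.*

*Proof.* By (1) we may lower the capacities to the integers $x_e=\sum_{v:e\in H_v}b_v$. Define $c'_e=c_e\,(f(x_e+1)-f(x_e))\ge0$. By concavity, every non-negative integer vector $x'$ satisfies
$$\sum_e c_ef(x'_e)\le\sum_e c_ef(x_e)+\sum_e c'_e\,(x'_e-x_e). \tag{2}$$
Run Steps 2 and 3 of Algorithm 1 with $c'$ in place of $c$. By Lemma 2 the output $(T_v)$ is a rendezvous solution. Let $x'$ be its load. Both $\theta$ and $1-\theta$ are uniform, so Lemma 1(b) gives
$$E\Big[\sum_e c'_ex'_e\Big]=\sum_v b_v\,E[c'(T_v)]\le\sum_v b_v\,c'(H_v)=\sum_e c'_ex_e .$$
The output changes only when $\theta$ passes a sender's label or one minus a receiver's label. These polynomially many values divide $[0,1]$ into intervals. By trying one $\theta$ inside each interval, we find an outcome with $\sum_e c'_ex'_e\le\sum_e c'_ex_e$. The claim now follows from (2). $\square$

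**Corollary 1.** *For every feasible solution $(\mathcal P,x)$ there is a random rendezvous solution whose load satisfies $E[x'_e]\le x_e$ for all edges $e$.*

*Proof.* Consider the rational polyhedron of all vectors that dominate a convex combination of loads of rendezvous solutions. If $x$ were outside it, a separating hyperplane would give non-negative rational linear costs under which $x$ is strictly cheaper than every rendezvous solution. This contradicts Theorem 1. $\square$

The proof of Theorem 1 allows a different function $f$ on each edge. It also applies unchanged to directed networks. There, senders grow out-arborescences and receivers grow in-arborescences.

### 3.1 Exact Algorithms

Once the meeting nodes $m_{sr}$ are fixed, the trees can be chosen independently. For linear costs, Theorem 1 therefore gives
$$OPT=\min_{m\in V^{S\times R}}\ \Big[\sum_{s\in S}b_s\,\mathrm{St}\big(\{s\}\cup\{m_{sr}:r\in R\}\big)+\sum_{r\in R}b_r\,\mathrm{St}\big(\{r\}\cup\{m_{sr}:s\in S\}\big)\Big]. \tag{3}$$

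With concave costs, different trees can profit from sharing edges. We control this by using consistent shortest paths, as is done for distance preservers [18]. For $S\cup R\subseteq X\subseteq V$, let $OPT_X$ be the optimum of the CVPN instance on the complete graph on $X$, with the distances in $G$ as edge costs.

**Lemma 3.** *We have $OPT\le OPT_X$ for every such $X$, with equality for some $X$ of size at most $20p^2$.*

*Proof.* A solution on $X$ is transferred to $G$ by replacing its edges with shortest paths, adding up the capacities and shortcutting walks. Since $f$ is subadditive, the cost does not increase.

Now take an optimal rendezvous solution and fix a meeting node for each pair. Prune each $T_v$ to the minimal subtree containing $v$ and its meeting nodes. Cut it at these nodes and at all nodes of degree at least 3. This gives at most $2|R|$ paths for a sender and at most $2|S|$ for a receiver, hence at most $4p$ in total. We call them *segments* and give each segment of $T_v$ the weight $b_v$.

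The load $x_e$ is the total weight of the segments through $e$. If segments are replaced by other paths with the same ends, the new total weights are still feasible capacities, because the segments of $v$ still connect $v$ to its meeting nodes.

Define $c'$ from $x$ as in the proof of Theorem 1. Replace every segment by a $c'$-shortest path, breaking ties by a fixed infinitesimal positive perturbation that makes shortest paths unique. By (2) the solution remains optimal. Any two segments are now disjoint or intersect in one subpath.

Let $X$ consist of the ends of all segments and of all these subpaths. It contains the terminals and the meeting nodes, and $|X|\le 8p+2\binom{4p}{2}\le20p^2$. Cutting the segments at $X$ gives pieces, any two of which are equal or edge-disjoint. Replace each distinct piece by the edge joining its ends, with the capacity of the piece. This gives a feasible solution on $X$ of cost at most $OPT$. $\square$

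For linear costs we evaluate (3) by enumerating $m$. Each Steiner tree in it has at most $p+1$ terminals. For concave costs we enumerate $X$ and try all path systems on $X$. This proves:

**Theorem 2.** *VPN can be solved exactly in time $3^pn^{p+O(1)}$. CVPN can be solved exactly in time $g(p)\,n^{O(p^2)}$ for a computable function $g$.*

### 3.2 Caps on Single Pairs

Suppose now that a valid matrix must also satisfy $D_{sr}\le d_{sr}$, for given integers $d_{sr}\ge0$. The pairs with $d_{sr}>0$ form the bipartite *demand graph* $B$, and only they need paths.

By the max-flow min-cut theorem, the largest traffic on an edge $e$ equals
$$\min_{C\subseteq S\cup R}\Big[\sum_{v\in C}b_v+\sum_{sr\in B:\ e\in P_{sr},\ s,r\notin C}d_{sr}\Big].$$
Let $C_e$ attain this minimum and define $H_v$ as before. With $U_{sr}=P_{sr}\setminus(H_s\cup H_r)$, the capacity needed on $e$ is
$$\sum_{v:\,e\in H_v}b_v+\sum_{sr:\,e\in U_{sr}}d_{sr}. \tag{4}$$
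We grow the trees as in Algorithm 1, and Lemma 1 remains true. The trees may no longer meet, but the edges in $U_{sr}$ pay for joining them.

**Lemma 4.** *For each $sr\in B$ one can choose subpaths $J_{sr}(\theta)$ of $P_{sr}$, leading from $T_s(\theta)$ to $T_r(1-\theta)$, such that $E[c(J_{sr}(\theta))]=c(U_{sr})$.*

*Proof.* Let $s=z_0,\dots,z_t=r$ be the nodes of $P_{sr}$, and let $\ell(i)$ be the cost of its first $i$ edges. Among these edges, let $F(i)$ be the cost of those in $H_s$, and $F'(i)$ the cost of those in $H_s\cup U_{sr}$.

Let $i=i(\theta)$ be the smallest maximizer of $F-\theta\ell$, and $j=j(\theta)$ the largest maximizer of $F'-\theta\ell$. Then $i\le j$. Indeed, $F'-F$ is non-decreasing, so if $i>j$ then $i$ would also maximize $F'-\theta\ell$. Let $J_{sr}(\theta)$ be the subpath from $z_i$ to $z_j$.

Suppose $z_i\notin T_s(\theta)$, and let $z_h$ be the last node of this tree before $z_i$. The subpath from $z_h$ to $z_i$ is an ear. By the choice of $i$ we have $F(i)-F(h)\ge\theta(\ell(i)-\ell(h))$, so its density is at least $\theta$. This contradicts Lemma 1(a).

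Suppose $z_j\notin T_r(1-\theta)$, and let $z_h$ be the first node of this tree after $z_j$. The subpath from $z_h$ back to $z_j$ is an ear. We have $F'(h)-F'(j)\le\theta(\ell(h)-\ell(j))$, and all edges not counted by $F'$ lie in $H_r$. So its density is at least $1-\theta$, again a contradiction.

Finally, $\Phi(\theta)=\max_h\,(F(h)-\theta\ell(h))$ is piecewise linear, with slope $-\ell(i(\theta))$ except at finitely many points. Hence
$$E[\ell(i(\theta))]=\Phi(0)-\Phi(1)=F(t).$$
In the same way $E[\ell(j(\theta))]=F'(t)$, and $F'(t)-F(t)=c(U_{sr})$. $\square$

**Theorem 3.** *Consider CVPN with caps. Some optimal solution consists of a tree $T_v\ni v$ carrying capacity $b_v$ for each terminal $v$, and a possibly trivial path from $T_s$ to $T_r$ carrying capacity $d_{sr}$ for each $sr\in B$, where capacities add up. For linear costs, an optimal solution can be computed in polynomial time if $B$ has bounded degree and bounded treewidth.*

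*Proof.* Any solution of this form is feasible: a pair that uses an edge is paid for there by one of its ends or by its own cap. Start from an optimal solution with the capacities (4). By Lemmas 1(b) and 4, our construction does not increase a linear cost in expectation. Applying it to $c'$ and using (2) proves the first claim.

For linear costs it remains to choose, for each $sr\in B$, the two ends of the path joining $T_s$ to $T_r$. This is one variable with $n^2$ values for each edge of $B$. As in (3), the objective is a sum of Steiner tree costs, now together with one distance per pair. Each term depends only on edges of $B$ at a single terminal.

Let $B$ have maximum degree $\Delta$ and a tree decomposition of width $\tau$. Replace each terminal in each bag by its incident edges. This gives a tree decomposition on the variables, with bags of size at most $\Delta(\tau+1)$, in which the variables of each term lie in a common bag. Standard dynamic programming finds the minimum in time $n^{O(\Delta(\tau+1))}$. $\square$

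## 4 Hardness with Few Terminals

We return to linear costs without caps and reduce from 2-CSP. An instance of 2-CSP has variables over an alphabet $\Sigma$. Each constraint lists the allowed pairs of values for two variables, and we may assume that no list is empty. We use the following theorem of Marx [19], in the form given in [20, Theorem 1.4].

> Unless ETH fails, there is no computable function $g$ such that 2-CSP with $\mu$ constraints and a bipartite 3-regular constraint graph can be solved in time $g(\mu)\,|\Sigma|^{o(\mu/\log\mu)}$.

Take an instance with a bipartite constraint graph of maximum degree $\Delta$. Choose integers $k,q\ge1$ such that each side has at most $kq$ variables. After adding unconstrained variables, split each side into $k$ *groups* of $q$ variables. Within each group, give the variables the *positions* $1,\dots,q$.

The constraints form a bipartite multigraph on the $2k$ groups, with maximum degree at most $t:=\Delta q$. Add constraints that allow all pairs of values until this multigraph is $t$-regular. Then partition its edges into perfect matchings $\Gamma_1,\dots,\Gamma_t$. The network consists of three parts.

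- For each group $j$ there is a sender $s_j$. For each variable $y$ of the group and each $\alpha\in\Sigma$, there is a node $(y,\alpha)$ joined to $s_j$ by an edge of cost 1. Let $K_j$ be the node set of this star.
- For each position $i$ there is a receiver $h_i$. It is joined by edges of cost $L:=3k+1$ to all nodes $(y,\alpha)$ with $y$ in position $i$.
- For each matching $\Gamma_a$ there is a receiver $r_a$. For each constraint in $\Gamma_a$, say on $y$ and $y'$, and each allowed pair $(\alpha,\beta)$, there is a *test node*. It is joined by edges of cost 1 to $r_a$, $(y,\alpha)$ and $(y',\beta)$.

Put $M=3kt+1$ and $Z=2kMq(L+1)+3kt$. The thresholds are $b_{r_a}=1$, $b_{s_j}=M$ and $b_{h_i}=Z+1$.

Note that $p=2kq(\Delta+1)$ and $\mathcal R>\mathcal S$. All costs, all thresholds and $Z$ are positive integers bounded by a polynomial in $p$. Moreover $n\le p^{O(1)}|\Sigma|^2$.

**Lemma 5.** *The 2-CSP instance is satisfiable if and only if $OPT\le Z$.*

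*Proof.* ($\Rightarrow$) Let $\varphi$ be a satisfying assignment. Let $T_{h_i}=\{h_i\}$. Let $T_{s_j}$ consist of the $q$ paths $s_j,(y,\varphi(y)),h_i$, where $y$ is the variable of group $j$ in position $i$. For each constraint in $\Gamma_a$, put into $T_{r_a}$ the three edges at the test node that agrees with $\varphi$.

Since $\Gamma_a$ is a perfect matching, $T_{r_a}$ is a tree that meets every $T_{s_j}$. We obtain a rendezvous solution of cost $Z$.

($\Leftarrow$) By Theorem 1 there is a rendezvous solution of cost at most $Z$. As $b_{h_i}>Z$, the tree of $h_i$ has no edge. So every sender's tree contains all of $h_1,\dots,h_q$.

**Claim 1.** *There is an assignment $\varphi$ such that each $T_{s_j}$ consists of the $q$ paths $s_j,(y,\varphi(y)),h_i$.*

*Proof.* The tree contains $s_j$, the nodes $h_i$, and a neighbor of each $h_i$. These $2q+1$ nodes are distinct. So the tree has at least $2q$ edges, at least $q$ of which have cost $L$, and $c(T_{s_j})\ge q(L+1)$.

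Since $M>3kt$, a strict inequality for any sender would push the total cost above $Z$. Hence the tree has no further nodes and the $h_i$ are leaves. Their $q$ neighbors are pairwise non-adjacent, so each of them is adjacent to $s_j$. They have distinct positions, and thus select one value for each variable of group $j$. $\diamond$

**Claim 2.** *If $c(T_{r_a})\le3k$, then $c(T_{r_a})=3k$ and $\varphi$ satisfies all constraints in $\Gamma_a$.*

*Proof.* The tree has at most $3k+1$ nodes. It has no edge of cost $L$, so it contains no $h_i$. By Claim 1 it meets each $T_{s_j}$ in a node $z_j\in K_j$.

The tree must contain an edge leaving each of the $2k$ stars, and such an edge leads to a test node. A test node has only two edges into the stars, so there are at least $k$ test nodes in the tree. Its nodes are therefore exactly $r_a$, $z_1,\dots,z_{2k}$ and $k$ test nodes, and its cost is $3k$.

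By the same count, each of these test nodes is joined to two of the $z_j$, and each $z_j$ to exactly one test node. For the tree to be connected, all $k$ test nodes must be adjacent to $r_a$. So they belong to constraints in $\Gamma_a$. They touch disjoint pairs of groups, so there is one for each constraint. Their neighbors $z_j$ lie in the senders' trees and hence carry the values of $\varphi$. $\diamond$

The senders leave a budget of $3kt$ for $r_1,\dots,r_t$. By Claim 2 each of their trees costs at least $3k$, hence exactly $3k$, and $\varphi$ satisfies every constraint. $\square$

**Theorem 4.** *The following hold for VPN with linear costs, where $g$ is any computable function.*

*(a) With two senders, the problem is **W[1]**-hard in the number of receivers.*

*(b) Unless ETH fails, it cannot be solved in time $g(p)\,n^{o(p/\log p)}$, even with two senders.*

*(c) Unless ETH fails, it cannot be solved in time $g(\nu)\,n^{o(\nu^2/\log\nu)}$, where $\nu=|S|+|R|$.*

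*Proof.* (a) To express that a graph has a clique of size $\kappa$, use variables $y_1,\dots,y_\kappa$ and $y'_1,\dots,y'_\kappa$ ranging over its nodes. Require that $y_i=y'_i$, and that $y_i$ and $y'_j$ are adjacent for $i\neq j$. Apply Lemma 5 with $k=1$ and $q=\Delta=\kappa$.

(b) Apply Lemma 5 to the instances in Marx's theorem, with $\Delta=3$, $k=1$ and $q=\mu/3$. Then $p=\Theta(\mu)$.

(c) Choose $k=q=\lceil\sqrt{\mu/3}\,\rceil$ instead. Then $\nu=6k=\Theta(\sqrt\mu)$. $\square$

### 4.1 Balanced Instances

Rothvoß and Sanità [4] embed a Steiner tree instance into a balanced instance by means of a long cycle. We use the same idea to embed an entire VPN instance, adding only two terminals.

Let $\mathcal I$ be a VPN instance with positive integer costs and $\mathcal R>\mathcal S$, and let $Z$ be a positive integer. Put
$$\delta=Z+1,\qquad N=(\mathcal R+1)\delta,\qquad A=\mathcal SN+\mathcal R(N+\delta)+Z,\qquad W=A+1 .$$
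Add a receiver $w$ with threshold $W$ and a sender $u$ with threshold $W+\mathcal R-\mathcal S$. Join $w$ to $u$ and to every $s\in S$ by edges of cost $N$. Join $u$ to every $r\in R$ by edges of cost $N+\delta$. The resulting instance $\mathcal I'$ is balanced.

**Lemma 6.** *$OPT(\mathcal I)\le Z$ if and only if $OPT(\mathcal I')\le Z':=WN+A$.*

*Proof.* By Theorem 1 it suffices to consider rendezvous solutions.

($\Rightarrow$) Add the edge $sw$ to each $T_s$ and the edge $ru$ to each $T_r$. Let $T_w$ be the edge $uw$, and let $T_u=\{u\}$. This is a rendezvous solution of cost at most $Z'$.

($\Leftarrow$) Both new thresholds are at least $W>A$, and the costs are integers, so $c(T_u)+c(T_w)\le N$. The only $u$-$w$ path of cost at most $N$ is the edge $uw$. Hence one of the two trees is this edge and the other is a single node. Consequently the tree of every old terminal contains $u$ or $w$, and costs at least $N$.

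If $T_u$ were the edge, the total cost would be at least $(W+1)N+(\mathcal S+\mathcal R)N$. This exceeds $Z'$ because $N>\mathcal R\delta+Z$. Hence $T_u=\{u\}$, and every $T_r$ with $r\in R$ contains $u$ and costs at least $N+\delta$.

The lower bounds found so far, weighted by the thresholds, add up to $Z'-Z$. For the old terminals it follows that
$$c(T_s)\le N+Z<N+\delta,\qquad c(T_r)\le N+\delta+Z<2N .$$
So each of these trees has exactly one new edge. It is a pendant edge to $w$ for a sender, and a pendant edge to $u$ for a receiver. In particular, $T_s$ and $T_r$ meet in an old node. Deleting the pendant edges leaves a rendezvous solution of $\mathcal I$ of cost at most $Z$. $\square$

**Theorem 5.** *Theorem 4 also holds for balanced VPN, with three senders in place of two. Moreover, unless **FPT** = **W[1]**, balanced VPN with three senders has no $(1+\varepsilon)$-approximation scheme running in time $g(1/\varepsilon)\,n^{O(1)}$, for any computable function $g$.*

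*Proof.* Lemma 6 adds one sender and one receiver, which multiplies $p$ by at most 4. This gives the first statement.

For the instances obtained from Theorem 4(a), the number $Z'$ is bounded by a polynomial in the clique size $\kappa$. The optimum is an integer by (3). A $(1+\varepsilon)$-approximation with $\varepsilon=1/(2Z')$ therefore decides whether $OPT(\mathcal I')\le Z'$. A scheme with the stated running time would thus solve the clique problem in fixed-parameter time. $\square$

It was noted in [4] that the **NP**-hardness proof given there leaves room for a PTAS for balanced VPN. Theorem 5 does not rule one out. It shows that, unless **FPT** = **W[1]**, the exponent of $n$ in any such scheme must grow as $\varepsilon$ tends to 0.
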